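# Universality of Network Tikhonov Regularization and the Exact Price of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned methods for inverse problems either output a reconstruction directly or minimize a Tikhonov functional with a learned regularizer, which is often constrained to be convex. We determine how much accuracy each of these two restrictions costs.

The variational form costs only a constant. For every regularization method on Banach spaces there is one coercive, lower semi-continuous regularizer such that Tikhonov regularization with the discrepancy principle inherits every concave error rate of the method, at all signals simultaneously. In Hilbert spaces, if the regularizer may depend on the regularization parameter, the Tikhonov functional can be made strongly convex with no increase of the adversarial loss at any signal.

Convexity of the regularizer itself costs a power of the noise level: a rate $\delta^\mu$ becomes $\delta^{2\mu/(2+\mu)}$. This rate is always attainable. In general it cannot be improved by any convex regularizer, monotone operator or non-expansive denoiser, under any parameter choice. As a consequence, the equilibria of the MODL and INDIE iterations have a sharp threshold at denoisers with Lipschitz constant one.

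## 1 Introduction

Tomography, deblurring and many other imaging tasks require estimating a signal $x\in\mathbb X$ from data

$$
y=\mathbf Ax+\xi\in\mathbb Y,\qquad \|\xi\|\le\delta. \tag{1.1}
$$

Here $\mathbf A\colon\mathbb X\to\mathbb Y$ is a bounded linear operator between real Banach spaces and $\xi$ is deterministic noise. In general $\mathbf A$ has no continuous inverse. Every method therefore favors some signals over others, and learned methods take this preference from data.

### 1.1 Data-driven regularization

Haltmeier and Nguyen [1] place the main learned methods in a common framework of regularization theory. Some of these, such as null-space networks [2], are explicit maps from data to signals. Others, such as MODL [3] and INDIE [1], repeat a learned block. The network Tikhonov (NETT) approach [4] minimizes

$$
\mathcal T_{y,\alpha}(z)=\|\mathbf Az-y\|^2+\alpha\mathcal R(z) \tag{1.2}
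$$

with a learned regularizer $\mathcal R\colon\mathbb X\to[0,\infty]$. Convex regularizers [5] and non-expansive denoisers [6] are popular because they come with convergence guarantees. Non-convex regularizers tend to perform better in experiments [7, 8, 9].

The usual analysis starts from a given regularizer and derives its convergence properties. It does not say what is lost by choosing the form (1.2) in the first place. In [1] it is argued informally that every working method contains some regularization, possibly a hidden one. We ask whether this can always be expressed by a regularizer in the literal sense, and whether that regularizer can be convex.

### 1.2 Main results

We compare (1.2) with arbitrary reconstruction methods, which need not even be continuous.

- **One regularizer matches any method** (Theorem 3.3). The comparison holds at every signal and every noise level $\delta\le1$, with a universal constant. The parameter choice uses only $y$ and $\delta$.
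- **Convexity of the Tikhonov functional is free** (Theorem 4.2), provided that the regularizer may depend on $\alpha$.
- **Convexity of the regularizer has an exact price** (Theorems 4.3, 4.5 and 4.7). A concave rate $\omega(\delta)$ turns into

$$
\omega_{\rm cvx}(\delta):=\inf_{0<\theta\le1}\Big\{\omega\big(\delta/\sqrt\theta\big)+\theta\Big\}. \tag{1.3}
$$

For $\omega(\delta)=\delta^\mu$ we have $\omega_{\rm cvx}(\delta)\asymp\delta^{2\mu/(2+\mu)}$, whereas logarithmic rates are unchanged. The loss already occurs when a shifted square wave is recovered from blurred data (Proposition 4.8).

These results concern expressive power. The regularizers depend on $\mathbf A$, and we make no claim about the cost of training them.

### 1.3 Outline

Section 2 introduces the error measures. Section 3 constructs the universal regularizer. Section 4 treats convexity and applies the results to MODL and INDIE. Each of these two main sections ends with a comparison to earlier work. Section 5 lists open questions.

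## 2 Preliminaries

### 2.1 Regularization methods

**Definition 2.1 (Error profile).** A *reconstruction method* is any map $\mathbf R\colon(0,\infty)\times\mathbb Y\to\mathbb X$. Its *error profile* is

$$
e(x,\delta):=\sup\{\|\mathbf R(\delta,y)-x\| : \|y-\mathbf Ax\|\le\delta\}.
$$

As in [1], $\mathbf R$ is a *regularization method* on a signal class $\mathbb M\subseteq\mathbb X$ if $e(x,\delta)\to0$ as $\delta\to0$ for each $x\in\mathbb M$. For $L>0$ we set

$$
a_L(x):=\sup_{t>0}\big(e(x,t)-Lt\big)\in[0,\infty],\qquad \bar e(x,\delta):=\inf_{L>0}\big(a_L(x)+L\delta\big).
$$

The number $a_L(x)$ is the error that remains when noise amplification by the factor $L$ is allowed. It is non-increasing in $L$. The function $\bar e(x,\cdot)$ is the least concave majorant of $e(x,\cdot)$. Hence every bound $e(x,\cdot)\le\varphi$ with concave $\varphi$, such as a Hölder or logarithmic rate, also holds for $\bar e(x,\cdot)$.

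**Lemma 2.2 (Basic estimates).** For every reconstruction method and every $L>0$ the following hold.

(a) $\|x-x'\|\le a_L(x)+a_L(x')+L\|\mathbf A(x-x')\|$ for all $x,x'\in\mathbb X$.

(b) If $\bar e(x,\delta)\le L\delta$, then $a_L(x)\le L\delta$.

(c) There is a map $\mathbf B_L\colon\mathbb Y\to\mathbb X$ with $\|\mathbf B_L(y)-x\|\le3\big(a_L(x)+L\|\mathbf Ax-y\|\big)$ for all $x$ and $y$.

*Proof.* (a) Apply the method to $y=\mathbf A(x+x')/2$ at a noise level $t>\|\mathbf A(x-x')\|/2$. This gives
$$\|x-x'\|\le e(x,t)+e(x',t)\le a_L(x)+a_L(x')+2Lt.$$
Now take the infimum over $t$.

(b) For all $K,t>0$ we have $e(x,t)\le a_K(x)+Kt\le(a_K(x)+K\delta)(1+t/\delta)$. Taking the infimum over $K$ gives $e(x,t)\le L\delta+Lt$.

(c) Fix $y$ and put $f(x):=a_L(x)+L\|\mathbf Ax-y\|$. By (a), $\|x-x'\|\le f(x)+f(x')$. If $\inf f>0$, choose $\mathbf B_L(y)$ with $f(\mathbf B_L(y))\le2\inf f$. If $\inf f=0$, a minimizing sequence is Cauchy, and we take its limit. ∎

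### 2.2 Parameter choice

We allow inexact minimization, so that the following rule makes sense in every Banach space.

**Definition 2.3 (Discrepancy principle).** Given $y$ and $\delta$, put $\alpha_j:=16^{-j}\delta^2$ for $j=0,1,2,\dots$ and choose any $z_j$ with

$$
\mathcal T_{y,\alpha_j}(z_j)\le\inf\mathcal T_{y,\alpha_j}+\delta^2 .
$$

The output $x^\delta$ is the first $z_j$ that satisfies $\|\mathbf Az_j-y\|\le3\delta$.

## 3 Universal regularizers

Throughout this section we fix a reconstruction method and write $a^{(k)}:=a_{4^k}$ for $k\in\mathbb N_0$.

The proof of Lemma 2.2(c) shows that $a_L$ is a good penalty for one value of $L$. The difficulty is to serve all values with one functional. A point that receives a small penalty at a coarse level remains attractive at every finer level. There it competes with other signals that have almost the same data. Small penalties must therefore be reserved for points that do no harm at any finer level.

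### 3.1 Stable points

**Definition 3.1 (Stable point).** A point $z\in\mathbb X$ is *stable from level $k$* if

$$
\|x-z\|\le18\big(a^{(j)}(x)+4^j\|\mathbf A(x-z)\|\big)\qquad\text{for all }x\in\mathbb X\text{ and all integers }j\ge k. \tag{3.1}
$$

**Proposition 3.2 (Approximation by stable points).** Let $a^{(k)}(x)\le b$ with $0<b<\infty$. Then there is a point $z$, stable from level $k$, with $\|z-x\|\le3b$ and $4^k\|\mathbf A(z-x)\|\le b$.

*Proof.* We construct triples $(x_n,k_n,b_n)$ with $a^{(k_n)}(x_n)\le b_n$, starting from $(x,k,b)$. If some $x'$ satisfies

$$
a^{(k_n)}(x')+4^{k_n}\|\mathbf A(x'-x_n)\|\le b_n/2, \tag{3.2}
$$

we *move* to $(x',k_n,b_n/2)$. Otherwise we *refine* to $(x_n,k_n+1,b_n)$. Both steps preserve the required inequality.

In a move, $4^{k_n}\|\mathbf A(x_{n+1}-x_n)\|\le b_n/2$, and Lemma 2.2(a) gives $\|x_{n+1}-x_n\|\le\frac32b_n$. Every move halves $b_n$, and $k_n$ never decreases. Therefore $(x_n)$ converges to some $z$, and

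$$
\|z-x_n\|\le3b_n,\qquad 4^{k_n}\|\mathbf A(z-x_n)\|\le b_n\qquad\text{for all }n. \tag{3.3}
$$

The case $n=0$ gives the two claimed estimates.

To prove stability, fix $j\ge k$ and $x'\in\mathbb X$, and put $s:=a^{(j)}(x')+4^j\|\mathbf A(x'-z)\|$. We may assume $s<\infty$. There are two cases.

*Case 1: $k_n\le j$ for all $n$.* Then there are infinitely many moves, so $b_n\to0$. Lemma 2.2(a) gives $\|x'-x_n\|\le a^{(j)}(x')+b_n+4^j\|\mathbf A(x'-x_n)\|$. In the limit, $\|x'-z\|\le s$.

*Case 2: some step $n$ refines from level $j$ to level $j+1$.* Applying (3.3) with index $n+1$ gives $4^j\|\mathbf A(z-x_n)\|\le b_n/4$. Since (3.2) fails at step $n$,

$$
b_n/2<a^{(j)}(x')+4^j\|\mathbf A(x'-x_n)\|\le s+b_n/4 .
$$

Thus $b_n<4s$. Lemma 2.2(a) and (3.3) now yield

$$
\|x'-z\|\le\|x'-x_n\|+3b_n\le(s+b_n/4)+b_n+3b_n\le18s. \qquad ∎
$$

### 3.2 Convergence analysis

Let $\mathbb S_k$ be the set of points that are stable from level $k$ and have norm at most $4^{k+1}$. These sets increase with $k$. We define

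$$
\mathcal R(z):=\inf\{16^k : k\in\mathbb N_0,\ z\in\mathbb S_k\},\qquad\inf\emptyset:=\infty. \tag{3.4}
$$

**Theorem 3.3 (Universality of Tikhonov regularization).** For every reconstruction method, the regularizer (3.4) has the following properties.

(a) It is coercive and lower semi-continuous. If $\mathbf A$ is compact, it is weakly sequentially lower semi-continuous. If in addition $\mathbb X$ is reflexive, every $\mathcal T_{y,\alpha}$ attains its infimum.

(b) Let $x\in\mathbb X$ and $0<\delta\le1$ satisfy $\bar e(x,\delta)<\infty$, and let $\|y-\mathbf Ax\|\le\delta$. Then the discrepancy principle terminates, and

$$
\|x^\delta-x\|\le360\,\big(\bar e(x,\delta)+(1+\|x\|)\,\delta\big). \tag{3.5}
$$

*Proof.* (a) We have $\mathcal R(z)\ge\|z\|^2/16$. The non-empty sublevel sets of $\mathcal R$ are among the sets $\mathbb S_k$, which are closed. If $\mathbf A$ is compact and $z_n\rightharpoonup z$, then $\mathbf Az_n\to\mathbf Az$. Since the norm is weakly lower semi-continuous, (3.1) and the norm bound pass to the limit. The last claim follows by the direct method.

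(b) Put $E:=\bar e(x,\delta)+(1+\|x\|)\delta$, and choose $k\in\mathbb N_0$ with $E\le4^k\delta<4E$. By Lemma 2.2(b), $a^{(k)}(x)\le b:=4^k\delta$. The point $z$ from Proposition 3.2 satisfies $\|\mathbf Az-y\|\le2\delta$ and $\|z\|\le\|x\|+3b\le4^{k+1}$. Hence $z\in\mathbb S_k$.

For $j\le k$ we have $\alpha_j16^k\ge\delta^2$. Comparing $z_j$ with $z$ gives

$$
\|\mathbf Az_j-y\|^2+\alpha_j\mathcal R(z_j)\le5\delta^2+\alpha_j16^k\le6\,\alpha_j16^k .
$$

For $j=k$ the right side equals $6\delta^2$, so the rule stops at some $j\le k$. For this index, $\mathcal R(z_j)<16^{k+1}$, and thus $x^\delta\in\mathbb S_k$. Since $\|\mathbf A(x-x^\delta)\|\le4\delta$, stability gives

$$
\|x-x^\delta\|\le18(b+4b)\le360E. \qquad ∎
$$

**Corollary 3.4 (Every regularizable class admits Tikhonov regularization).** Let $\mathbf R$ be a regularization method on $\mathbb M$. Then there is a coercive, lower semi-continuous regularizer for which the discrepancy principle is a regularization method on $\mathbb M$. Whenever $x\in\mathbb M$ satisfies $e(x,\delta)=O(\varphi(\delta))$ as $\delta\to0$, for a concave $\varphi\colon(0,\infty)\to(0,\infty)$, this regularizer gives $\|x^\delta-x\|=O(\varphi(\delta))$.

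*Proof.* Replace $\mathbf R(\delta,y)$ by $0$ whenever its norm exceeds $1/\delta$. For $x\in\mathbb M$ this leaves $e(x,\delta)$ unchanged for small $\delta$, and it makes $e(x,\cdot)$ bounded. Hence $a_L(x)\to0$ as $L\to\infty$, and so $\bar e(x,\delta)\to0$ as $\delta\to0$.

A positive concave function on $(0,\infty)$ is non-decreasing. An estimate $e=O(\varphi)$ therefore extends to all $\delta>0$ with a larger constant, and it passes to $\bar e$. Finally, $\delta\varphi(1)\le\varphi(\delta)$ for $\delta\le1$. Now apply (3.5). ∎

In particular, every regularizing null-space network from [1, 2] is matched by a single regularizer. The rate $\varphi$ may vary arbitrarily from signal to signal, and the parameter choice does not need to know it.

### 3.3 Extensions and earlier work

The proof of (3.5) uses only the continuity of $\mathbf A$. It therefore also covers continuous non-linear forward operators. On the other hand, lower semi-continuity of the regularizer cannot be improved to continuity.

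**Example 3.5 (Continuous regularizers are not universal).** Let $\mathbf A(t,s)=t$ on $\mathbb R^2$ and $\mathbb M=\{(t,0):t\ne0\}\cup\{(0,1)\}$. Returning $(0,1)$ if $|y|\le\delta$, and $(y,0)$ otherwise, is a regularization method on $\mathbb M$.

Suppose that $\mathcal R$ is continuous and that, for each $t\ne0$, some sequence of Tikhonov minimizers for $y=t$ tends to $(t,0)$. Comparing these minimizers with $(t,s)$ gives $\mathcal R(t,0)\le\mathcal R(t,s)$ for all $s$. By continuity this also holds for $t=0$. So whenever $(t,s)$ is a minimizer, $(t,0)$ is one too, and convergence to $(0,1)$ fails.

**Remark 3.6 (Finite networks).** On a bounded range of levels a finite network suffices. Let $\mathbf A$ be compact, and fix $\delta_0>0$ and $k_0$. Choose finite sets $F_k\subseteq\mathbb S_k$ such that $\mathbf A(F_k)$ is $\delta_0/10$-dense in $\mathbf A(\mathbb S_k)$, and use the regularizer

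$$
z\mapsto\min\{16^k+K\|z-v\| : k\le k_0,\ v\in F_k\}.
$$

We have $\|\mathbf Az-y\|^2\ge\|\mathbf Av-y\|^2-2\|\mathbf A\|\|\mathbf Av-y\|\|z-v\|$. Hence, for bounded data, $\alpha\ge16^{-k_0}\delta_0^2$ and large $K$, every minimizer coincides with its active point $v$. The proof above, with $2.1\delta$ in place of $2\delta$, then gives (3.5) for exact minimizers whenever $\delta_0\le\delta\le1$ and $E\le4^{k_0}\delta$. In $\mathbb R^n$ one can measure $z-v$ in the $\ell^1$-norm, and the regularizer becomes a ReLU network.

Worst-case optimality of constrained or penalized least squares on a prescribed class is classical [10, 11]. Optimal decoders for general classes are studied in [12]. The closest earlier results are those on instance-optimal decoders [13, 14], where a two-point inequality yields a penalized decoder. Lemma 2.2(a) and (c) follow that argument, which concerns a single amplification factor $L$. The new step is Proposition 3.2, which reconciles all factors at once. Its descent procedure is modeled on the proof of Ekeland's variational principle [15].

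## 4 The price of convexity

From now on $\mathbb X$ and $\mathbb Y$ are Hilbert spaces.

### 4.1 Convex Tikhonov functionals

For a map $\mathbf B\colon\mathbb Y\to\mathbb X$ and $\alpha>0$, define the *adversarial loss*

$$
\ell_\alpha(\mathbf B,x):=\sup_{y\in\mathbb Y}\Big(\|\mathbf B(y)-x\|^2-\frac1\alpha\|y-\mathbf Ax\|^2\Big)\in[0,\infty].
$$

It is the least $\ell$ for which the error bound $\|\mathbf B(y)-x\|^2\le\ell+\delta^2/\alpha$ holds at all noise levels. Penalized losses of this type are used in adversarial training [16]. We show that the loss of a network is itself a regularizer that performs at least as well as the network.

**Lemma 4.1 (Error estimate).** Let $\gamma>0$ and $P\colon\mathbb X\to[0,\infty]$. Suppose that $P+\|\mathbf A\cdot\|^2-\gamma\|\cdot\|^2$ is proper, convex and lower semi-continuous. Then, for $0<\theta\le1$, the functional $F:=\|\mathbf A\cdot-y\|^2+\theta P$ is strongly convex, and its minimizer $z$ satisfies

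$$
\gamma\|z-x\|^2\le P(x)+\|\mathbf Ax-y\|^2/\theta\qquad\text{for all }x\in\mathbb X .
$$

*Proof.* The functional $F-\theta\gamma\|\cdot\|^2$ is proper, convex and lower semi-continuous. So $F$ has a unique minimizer $z$, and $\theta\gamma\|z-x\|^2\le F(x)-F(z)\le F(x)$. ∎

**Theorem 4.2 (Exact domination).** Let $\mathbf B\colon\mathbb Y\to\mathbb X$ be any map for which $\mathcal R:=\ell_\alpha(\mathbf B,\cdot)$ is finite somewhere. Then $\mathcal T_{y,\alpha}$ is strongly convex. Its minimizer $\mathbf T(y)$ is Lipschitz continuous in $y$, and

$$
\ell_\alpha(\mathbf T,x)\le\ell_\alpha(\mathbf B,x)\qquad\text{for all }x\in\mathbb X .
$$

*Proof.* Expanding the squares shows that

$$
g(x):=\alpha\mathcal R(x)+\|\mathbf Ax\|^2-\alpha\|x\|^2=\sup_{v\in\mathbb Y}\Big(2\langle\mathbf A^*v-\alpha\mathbf B(v),x\rangle+\alpha\|\mathbf B(v)\|^2-\|v\|^2\Big). \tag{4.1}
$$

As a supremum of continuous affine functions, $g$ is convex and lower semi-continuous. Lemma 4.1 with $P=\alpha\mathcal R$, $\gamma=\alpha$ and $\theta=1$ gives
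$$\|\mathbf T(y)-x\|^2\le\mathcal R(x)+\|\mathbf Ax-y\|^2/\alpha,$$
which is the claimed inequality. Finally, $\mathbf T(y)$ minimizes $g+\alpha\|\cdot-\mathbf A^*y/\alpha\|^2$. It is therefore a proximal map evaluated at $\mathbf A^*y/\alpha$, and hence Lipschitz continuous. ∎

To apply this to a reconstruction method, take $\mathbf B_L$ from Lemma 2.2(c). Then

$$
\ell_\alpha(\mathbf B_L,x)\le18\,a_L(x)^2\qquad\text{for }\alpha=1/(18L^2). \tag{4.2}
$$

The resulting error is at most $5(a_L(x)+L\delta)$, and the infimum of this bound over $L$ is $5\bar e(x,\delta)$.

### 4.2 Convergence rates for convex regularizers

The regularizer in Theorem 4.2 is in general only weakly convex. It can be made convex at the cost of shrinking the reconstruction.

**Theorem 4.3 (Convex regularizers, signal by signal).** Fix a reconstruction method, $0<\theta<1$, and $L>0$ with $a_L\not\equiv\infty$. There is a proper, lower semi-continuous, strongly convex functional $\mathcal C\ge0$ such that the minimizer $z$ of $\|\mathbf A\cdot-y\|^2+\mathcal C$ satisfies

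$$
\|z-x\|\le5\big(a_L(x)+L\delta/\sqrt\theta\big)+\theta\|x\|\qquad\text{whenever }\|y-\mathbf Ax\|\le\delta .
$$

The infimum of this bound over $L$ is $5\,\bar e(x,\delta/\sqrt\theta)+\theta\|x\|$.

*Proof.* Let $P:=\alpha\,\ell_\alpha(\mathbf B_L,\cdot)$ with $\alpha$ as in (4.2). Define $\mathcal C$ by

$$
\mathcal C\big((1-\theta)w\big):=\theta(1-\theta)\big(\|\mathbf Aw\|^2+P(w)\big).
$$

By (4.1), it has the stated convexity properties. For $z=(1-\theta)w$ we have

$$
\|\mathbf Az-y\|^2+\mathcal C(z)=(1-\theta)\big(\|\mathbf Aw-y\|^2+\theta P(w)\big)+\theta\|y\|^2 .
$$

At the minimizer, Lemma 4.1 and (4.2) give $\|w-x\|^2\le18\big(a_L(x)^2+L^2\delta^2/\theta\big)$. It remains to use $\|z-x\|\le\|w-x\|+\theta\|x\|$. ∎

Here $\mathcal C$ depends on the parameters $L$ and $\theta$. One convex regularizer suffices if the class is closed under reduction of contrast.

**Definition 4.4 (Stable classes).** An *index function* is a continuous concave function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. A class $\mathbb M$ is *$\omega$-stable with constant $\kappa$* if

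$$
\|x-x'\|\le\kappa\,\omega\big(\|\mathbf A(x-x')\|\big)\qquad\text{for all }x,x'\in\mathbb M .
$$

It is *star-shaped* if $s\mathbb M\subseteq\mathbb M$ for all $s\in[0,1]$.

Index functions are non-decreasing. They satisfy $s\,\omega(t)\le\omega(st)$ for $s\in[0,1]$, and in particular $s\le\omega(s)$.

**Theorem 4.5 (One convex regularizer).** Let $\mathbb M\neq\emptyset$ be bounded, star-shaped and $\omega$-stable with constant $\kappa$. Let $\mathcal C$ be the largest lower semi-continuous convex function with $\mathcal C\le\|\mathbf A\cdot\|^2$ on $\mathbb M$. For $x\in\mathbb M$, $\|y-\mathbf Ax\|\le\delta$ and $0<\alpha\le1$, minimizers $z$ of $\|\mathbf A\cdot-y\|^2+\alpha\mathcal C$ exist and satisfy

$$
\|z-x\|\le3\kappa\,\omega\big(\delta/\sqrt\alpha\big)+\alpha\|x\| .
$$

In particular, an a-priori parameter choice gives the rate $O(\omega_{\rm cvx}(\delta))$ uniformly on $\mathbb M$.

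*Proof.* The domain of $\mathcal C$ lies in the closed convex hull of $\mathbb M$, so minimizers exist. The function $V:=\mathcal C-\|\mathbf A\cdot\|^2$ is non-negative and vanishes on $\mathbb M$.

Put $y':=y/(1+\alpha)$ and $x':=x/(1+\alpha)\in\mathbb M$. Up to a constant, the Tikhonov functional equals $(1+\alpha)\|\mathbf A\cdot-y'\|^2+\alpha V$. Comparing $z$ with $x'$ gives $\|\mathbf A(z-x')\|\le2\delta$ and $V(z)\le\delta^2/\alpha$.

The epigraph of $\mathcal C$ is the closed convex hull of $\{(u,t):u\in\mathbb M,\ t\ge\|\mathbf Au\|^2\}$. Hence there are finitely valued random elements $u_n$ of $\mathbb M$ with $\mathbb Eu_n\to z$ and $\limsup_n\mathbb E\|\mathbf Au_n\|^2\le\mathcal C(z)$. Expanding the square yields

$$
\limsup_n\mathbb E\|\mathbf A(u_n-x')\|^2\le V(z)+\|\mathbf A(z-x')\|^2\le5\delta^2/\alpha .
$$

Stability and Jensen's inequality give
$$\|z-x'\|\le\limsup_n\mathbb E\|u_n-x'\|\le3\kappa\,\omega(\delta/\sqrt\alpha).$$
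Finally, $\|x'-x\|\le\alpha\|x\|$. ∎

**Remark 4.6 (Removing the loss).** The functional $\|\mathbf A\cdot-y\|^2+V$ is still convex, although $V$ is only weakly convex. The same proof, with $x'=x$ and $y'=y$, shows that its minimizers have error at most $3\kappa\,\omega(\delta)$.

### 4.3 Lower bounds

We prove optimality of (1.3) within a larger family of methods. Let $\mathbf G$ be a possibly set-valued monotone operator on $\mathbb X$, and consider the equilibrium condition

$$
\mathbf A^*(y-\mathbf Az)\in\alpha\,\mathbf G(z),\qquad\alpha>0. \tag{4.3}
$$

Tikhonov regularization with a convex regularizer $\mathcal C$ is the case $\mathbf G=\frac12\partial\mathcal C$. In the next theorem, $\mathbf G$ may be tailored to the operator, the class and the noise level, and $\alpha$ may depend on the data in any way.

**Theorem 4.7 (Saturation of all monotone methods).** For every index function $\omega$ there are an injective operator $\mathbf A$ of norm one on a separable Hilbert space and a bounded, star-shaped, $\omega$-stable class $\mathbb M$ with the following property.

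Let $0<\delta\le1$ and let $\mathbf G$ be monotone. For each $y$ within distance $\delta$ of $\mathbf A(\mathbb M)$, let $z(y)$ solve (4.3) for some $\alpha(y)>0$. Then there are $x\in\mathbb M$ and $y$ with $\|y-\mathbf Ax\|\le\delta$ and

$$
\|z(y)-x\|\ge\omega_{\rm cvx}(\delta)/20 .
$$

*Proof.* **Step 1: Construction.** For $k\ge1$ put

$$
\epsilon_k:=\omega(k^{-1/2}),\qquad\delta_k:=\sqrt{\epsilon_k/k}.
$$

The numbers $\delta_k$ decrease from $1$ to $0$. Also $\delta_k\le\epsilon_k$, because $\epsilon_k\ge k^{-1/2}$.

Let $\mathbb X=\mathbb Y$ have an orthonormal basis consisting of vectors $g_0,g_1,g_2,\dots$ and vectors $f_I$, where $I$ runs over the non-empty finite subsets of $\{1,2,\dots\}$. For $|I|=k$ define

$$
\mathbf Ag_i:=g_i,\qquad\mathbf Af_I:=\frac{\delta_k}{\epsilon_k}f_I,\qquad u_I:=g_0+\frac1{\sqrt k}\sum_{i\in I}g_i,\qquad x_I:=u_I+\epsilon_kf_I .
$$

Let $\mathbb M$ be the set of all $sx_I$ with $s\in[0,1]$. It is star-shaped, and $\|x_I\|\le2$.

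**Step 2: Stability.** Let $I\ne J$ with $k=|I|\le|J|=l$, and put $t:=\|u_I-u_J\|$. Then $t^2=2-2|I\cap J|/\sqrt{kl}$. This is at least $2/k$ if $l=k$, and at least $2-2\sqrt{k/(k+1)}\ge1/(2k)$ if $l>k$. Hence $\epsilon_l\le\epsilon_k\le\sqrt2\,\omega(t)$, and

$$
\|x_I-x_J\|\le t+2\omega(t).
$$

This estimate also holds for $I=J$.

Now let $d:=\|\mathbf A(sx_I-s'x_J)\|\ge\|su_I-s'u_J\|$. The coordinate $g_0$ gives $|s-s'|\le d$, and thus $st\le d+|s-s'|\,\|u_J\|\le3d$. For $d\le1$ we obtain

$$
\|sx_I-s'x_J\|\le2|s-s'|+st+2\omega(st)\le5d+6\omega(d)\le11\,\omega(d).
$$

For $d>1$ the final bound follows from $\operatorname{diam}\mathbb M\le4$. So $\mathbb M$ is $\omega$-stable with constant $11$.

**Step 3: Choice of the data.** Choose $k\ge2$ with $\delta_k\le\delta\le\delta_{k-1}$. Taking $\theta=\epsilon_{k-1}$ in (1.3) gives $\omega_{\rm cvx}(\delta)\le2\epsilon_{k-1}\le2\sqrt2\,\epsilon_k$.

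For $|I|=k$ we have $\|u_I-\mathbf Ax_I\|=\delta_k\le\delta$, so $u_I$ is an admissible datum for $x_I$. Write

$$
z_I:=z(u_I),\qquad\alpha_I:=\alpha(u_I),\qquad p_I:=\mathbf Az_I,\qquad r_I:=u_I-p_I .
$$

Since $14\sqrt2<20$, it suffices to derive a contradiction from the assumption

$$
\|z_I-x_I\|\le\epsilon_k/7\qquad\text{for all }I\text{ with }|I|=k. \tag{4.4}
$$

Decompose every vector orthogonally as $v=v'+v''$, where $v''$ lies in the closed span of $\{f_I:|I|=k\}$. The operator $\mathbf A$ respects this decomposition. By (4.4),

$$
\|r_I'\|\le\epsilon_k/7,\qquad p_I''=-r_I''=\delta_k(f_I+h_I)\quad\text{with }\|h_I\|\le1/7 .
$$

For $I\ne J$ it follows that

$$
\langle r_I'',p_I''-p_J''\rangle\le\delta_k^2\Big(-\frac{36}{49}+\frac{15}{49}\Big)=-\frac37\,\delta_k^2. \tag{4.5}
$$

**Step 4: Equalizing the residuals.** Color each $k$-element set $I$ by $\lfloor k\|r_I'\|\rfloor$. Only finitely many colors occur. By Ramsey's theorem [17], there is a set $\Omega$ of $2k$ positive integers whose $k$-element subsets all have the same color. From now on we use only these subsets. They satisfy

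$$
\langle r_I',r_J'-r_I'\rangle\le\|r_I'\|\big(\|r_J'\|-\|r_I'\|\big)\le\frac{\epsilon_k}{7k}=\frac17\,\delta_k^2. \tag{4.6}
$$

Call $I$ and $J$ neighbors if $|I\cap J|=k-1$. Let $\operatorname{av}_J$ denote the average over the $k^2$ neighbors of $I$. The vector $u_I-\operatorname{av}_Ju_J$ has $2k$ non-zero coordinates, each of modulus $k^{-3/2}$. Its norm is therefore $\sqrt2/k$, and

$$
\operatorname{av}_J\langle r_I',u_I-u_J\rangle\le\frac{\sqrt2}7\,\delta_k^2. \tag{4.7}
$$

Since $p_I'-p_J'=(u_I-u_J)+(r_J'-r_I')$, the estimates (4.5)–(4.7) give

$$
\operatorname{av}_J\langle r_I,p_I-p_J\rangle\le\frac{\sqrt2+1-3}7\,\delta_k^2<0\qquad\text{for every }I. \tag{4.8}
$$

**Step 5: Monotonicity.** By (4.3), $\langle r_I/\alpha_I-r_J/\alpha_J,\,p_I-p_J\rangle\ge0$. Summing over all unordered pairs of neighbors yields

$$
\sum_I\frac{k^2}{\alpha_I}\operatorname{av}_J\langle r_I,p_I-p_J\rangle\ge0 .
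$$

This contradicts (4.8). ∎

The operator in this construction is not compact. For a-priori parameter choices, the full loss already appears in an elementary compact problem, up to a logarithm.

**Proposition 4.8 (Locating a blurred edge).** On $L^2(\mathbb R/2\pi\mathbb Z)$ let $\mathbf A$ be the convolution with Fourier multiplier $(1+|n|)^{-3/4}$. Let $x_\tau:=\operatorname{sgn}\sin(\cdot-\tau)$ and $\mathbb M:=\{sx_\tau:s\in[0,1],\ \tau\in\mathbb R\}$. For $0<\delta\le1/2$ the following hold for the worst-case error on $\mathbb M$.

(a) One weakly convex regularizer attains $O(\delta^{1/2})$, and one convex regularizer attains $O(\delta^{2/5})$.

(b) Every method (4.3) in which $\mathbf G$ and $\alpha$ are independent of $y$ has error at least $c\,\delta^{2/5}/\sqrt{\log(1/\delta)}$, with an absolute constant $c>0$.

*Proof.* All implied constants are absolute. We have $|\hat x_\tau(n)|\asymp1/|n|$ for odd $n$, and $\hat x_\tau(n)=0$ for even $n$.

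(a) Let $|\tau-\tau'|\le\pi$ and $d:=\|\mathbf A(sx_\tau-s'x_{\tau'})\|\lesssim1$. The first Fourier coefficient gives $|s-s'|+s|\tau-\tau'|\lesssim d$. Since $\|x_\tau-x_{\tau'}\|\asymp|\tau-\tau'|^{1/2}$, the class is $\omega$-stable with $\omega(t)=\sqrt t$. Apply Remark 4.6 and Theorem 4.5.

(b) Let $\Pi$ be the projection onto the frequencies $|n|\le N$, and put $\Pi^\perp:=\mathrm{Id}-\Pi$. Then $\|\Pi^\perp\mathbf Ax_\tau\|\lesssim N^{-5/4}$. Choose an integer $N\ge2$ with $N\asymp\delta^{-4/5}$ such that this norm is at most $\delta$.

For $j\in\mathbb Z/4N\mathbb Z$ write $x_j$ for the wave with $\tau=j\pi/(2N)$. Let $z_j$ be the reconstruction from $y_j:=\Pi\mathbf Ax_j$, and put $\epsilon:=\max_j\|z_j-x_j\|$. Let $D$ denote the forward difference in $j$.

Monotonicity gives $\|\mathbf ADz_j\|^2\le\langle Dy_j,\mathbf ADz_j\rangle$. Together with $\|Dy_j\|^2=\langle Dy_j,\mathbf ADx_j\rangle$, this implies

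$$
\|\Pi^\perp\mathbf ADz_j\|^2\le\|\mathbf ADz_j-Dy_j\|^2\le\langle Dy_j,\mathbf AD(x_j-z_j)\rangle .
$$

Averaging over $j$ and summing by parts, we get

$$
\frac1{4N}\sum_j\|\Pi^\perp\mathbf ADz_j\|^2\le\epsilon\max_j\|\mathbf AD^2y_j\|\lesssim\frac\epsilon{N^2}\Big(\sum_{n=1}^Nn^4\,n^{-3}\,n^{-2}\Big)^{1/2}\lesssim\frac{\epsilon\sqrt{\log N}}{N^2}. \tag{4.9}
$$

On the other hand, the frequencies $N<n\le3N$ give $\|\Pi^\perp\mathbf ADx_j\|\ge c_1N^{-5/4}$. Hence
$$\|\Pi^\perp\mathbf ADz_j\|\ge c_1N^{-5/4}-2\epsilon N^{-3/4}.$$
So either $\epsilon\ge c_1N^{-1/2}/4$, or the left side of (4.9) is at least $c_1^2N^{-5/2}/4$. In both cases $\epsilon\gtrsim(N\log N)^{-1/2}$. ∎

In this example a plain spectral cut-off has error $O(N^{-1/2}+N^{3/4}\delta)=O(\delta^{2/5})$. With an a-priori parameter, learning a convex regularizer therefore gains at most a logarithmic factor over a linear method. A weakly convex regularizer gains a power of $\delta$.

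### 4.4 Related methods

**MODL and INDIE.** Let $\|\mathbf A\|\le1$. For a denoiser $\mathcal N\colon\mathbb X\to\mathbb X$ and a weight $\lambda>0$, the two iterations are

$$
z_{n+1}=(\mathbf A^*\mathbf A+\lambda)^{-1}\big(\mathbf A^*y+\lambda\mathcal N(z_n)\big),\qquad z_{n+1}=\frac{\mathbf A^*(y-\mathbf Az_n)+\lambda\mathcal N(z_n)+z_n}{1+\lambda}.
$$

Their theoretical analysis is posed as a problem in [1]. Both have the fixed point equation $\mathbf A^*(y-\mathbf Az)=\lambda(z-\mathcal N(z))$.

If $\mathcal N$ is non-expansive, then $\mathrm{Id}-\mathcal N$ is monotone. Theorem 4.7 and Proposition 4.8 then apply to the fixed points, for every $\lambda$. The next theorem shows that any Lipschitz constant larger than one removes this obstruction.

**Theorem 4.9 (Universality of MODL and INDIE).** Let $\|\mathbf A\|\le1$, $\lambda\ge2$ and $0<\alpha\le1$, and let $\mathbf B$ be as in Theorem 4.2. There is a denoiser with Lipschitz constant at most $1+1/\lambda$ such that, for every $y$ and every starting point, both iterations converge linearly to the same point $z=z(y)$. This point satisfies

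$$
\|z-x\|^2\le2\,\ell_\alpha(\mathbf B,x)+\frac4\alpha\|\mathbf Ax-y\|^2\qquad\text{for all }x\in\mathbb X .
$$

*Proof.* Define
$$P(z):=\tfrac12\inf_w\big\{\alpha\,\ell_\alpha(\mathbf B,w)+3\|z-w\|^2\big\}.$$
Then $P$ is finite and $0\le P\le\frac\alpha2\ell_\alpha(\mathbf B,\cdot)$. The function $\frac32\|\cdot\|^2-P$ is a finite-valued supremum of continuous affine functions, so it is convex and continuous. With $g$ from (4.1),

$$
P(z)+\|\mathbf Az\|^2-\tfrac\alpha4\|z\|^2=\tfrac12\inf_w\{g(w)+q(z,w)\}, \tag{4.10}
$$

where

$$
q(z,w):=3\|z-w\|^2+2\|\mathbf Az\|^2-\|\mathbf Aw\|^2+\alpha\|w\|^2-\tfrac\alpha2\|z\|^2 .
$$

We have $\|\mathbf Aw\|^2\le2\|\mathbf Az\|^2+2\|z-w\|^2$ and $\|z\|^2\le2\|w\|^2+2\|z-w\|^2$. So the quadratic form $q$ is non-negative and hence jointly convex. It follows that (4.10) is convex. Lemma 4.1 with $\gamma=\alpha/4$ gives the error bound for the minimizer $z$ of $F:=\|\mathbf A\cdot-y\|^2+P$.

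Put $\psi:=\frac12\|\cdot\|^2-P/(2\lambda)$. Both $\psi$ and $\frac12(1+1/\lambda)\|\cdot\|^2-\psi$ are convex and continuous. By [18, Theorem 18.15], this implies that $\psi$ is differentiable with a $(1+1/\lambda)$-Lipschitz gradient. We set $\mathcal N:=\nabla\psi$.

Both iterations now read $z_{n+1}=z_n-\frac12\mathbf H^{-1}\nabla F(z_n)$, with $\mathbf H=\mathbf A^*\mathbf A+\lambda$ and $\mathbf H=(1+\lambda)\,\mathrm{Id}$ respectively. In both cases $\langle\mathbf H\cdot,\cdot\rangle-F$ is convex and $\|\mathbf H\|\le1+\lambda$. Therefore

$$
F(z_{n+1})\le F(z_n)-\frac{\|\nabla F(z_n)\|^2}{4(1+\lambda)}.
$$

Convexity of $F-\frac\alpha4\|\cdot\|^2$ gives $\|\nabla F\|^2\ge\alpha(F-\min F)$. Thus $F(z_n)-\min F$ contracts by the factor $1-\alpha/(4+4\lambda)$ in each step. This quantity dominates $\frac\alpha4\|z_n-z\|^2$. ∎

By (4.2), for each $L\ge1$ with $a_L\not\equiv\infty$ there is such a denoiser with error at most $9(a_L(x)+L\delta)$ at every signal.

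**Variational representations of estimators.** Under Gaussian noise of a fixed level, the posterior mean is a penalized least squares estimator [19]. One regularizer cannot in general reproduce the posterior means at two levels [20]. For affine methods and non-white random noise, a gap between variational and unrestricted reconstruction is found in [21]. We ask for domination under deterministic noise, which is possible for all methods. The function (4.1) is an analogue of the Fitzpatrick function, and the proof of Theorem 4.2 is close in spirit to the proof of Kirszbraun's theorem in [22].

**Limits of convex regularization.** The convex envelope in Theorem 4.5 is a known lifting device. A related construction in [23] represents continuous maps by convex programs. Barriers for convex penalties are known for random designs in high-dimensional asymptotics [24, 25]. In [7], the advantage of weakly convex regularizers is conjectured to come from the limitations of non-expansive denoisers. We are not aware of an earlier sharp bound on the resulting loss in the convergence rate.

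For $\mu=1$, our exponent is $2/3$, the classical saturation exponent of quadratic Tikhonov regularization [26]. Theorem 4.7 shows that, on non-convex classes, this saturation can affect all convex regularizers at once.

## 5 Conclusion and outlook

Under deterministic noise, Tikhonov regularization with one non-convex regularizer reproduces every concave convergence rate of any given method, signal by signal. In Hilbert spaces, a parameter-dependent regularizer does the same with a strongly convex objective, and a smoothed version of that objective is minimized by both MODL and INDIE. Requiring the regularizer itself to be convex changes the guaranteed Hölder exponent from $\mu$ to exactly $2\mu/(2+\mu)$. This suggests imposing convexity on the whole Tikhonov functional when designing learned regularizers.

Several questions remain open. We do not know whether one convex regularizer attains (1.3) on classes that are not star-shaped, or whether the concave majorant in Theorem 3.3 can be removed. It would also be of interest to extend that theorem to white noise, and to bound the amount of training data that these regularizers require.
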